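# What Does Sharing the Expert Initialization Cost? From $N_e$ to $MN_e$ Neurons in One Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

When the expert width $N_e$ and the number of experts $M$ grow with the network, the Maximally Scale-Stable Parameterization (MSSP) of Vankadara et al. (2026) starts all experts from the same weights. We ask how many of its $MN_e$ neurons such a Mixture-of-Experts (MoE) layer can use. We measure this by the *effective width*: the number of independent neurons that gives the same error when the output weights are refitted.

For ReLU experts, sigmoid routing and inputs on a $p$-dimensional sphere, we determine the effective width up to logarithmic factors. At initialization it is $MN_e$ under $\mu$P but only $N_e$ under MSSP, so sharing halves the exponent of the refitted loss. One SGD step of size $\eta$ then has an all-or-nothing effect. The effective width stays at $N_e$ below $\eta\approx N_e^{-1/p}$ and equals $MN_e$ above it. This holds for every bounded target that vanishes on no hemisphere, and the MSSP learning rates lie above the threshold. When the input dimension $D$ grows, with $M=D^a$ and $N_e=D^b$, independent experts reach polynomial degree $\lfloor a+b\rfloor$ at initialization, and shared experts reach $\lfloor a\rfloor+\lfloor b\rfloor$.

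## 1 Introduction

A parameterization is usually judged by the limit it induces on a fixed dataset over a fixed number of steps (Yang and Hu, 2021). Vankadara et al. (2026) show that under the maximal update parameterization ($\mu$P), averaging over independent experts removes several terms from this limit. In their Regime III, where width, expert width and number of experts grow together, they restore these terms by giving every expert the same initial weights. The router is expected to separate the copies during training.

This prescription replaces $MN_e$ independent neurons by $M$ copies of $N_e$ neurons. Limits on fixed data cannot measure the resulting loss of capacity, because the gated neurons have the same limiting kernel at initialization in both cases. Yet capacity is the reason to add experts, which raises the question:

> *How many neurons is a layer of shared experts worth, and how much training does the router need to recover the rest?*

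**Main Contributions.**

- **The cost of sharing.** At initialization, $M$ shared experts are worth one expert, up to logarithmic factors. The upper bound persists under any training that keeps the copies of each neuron close (Result 1).
- **A sharp threshold for untying.** One SGD step on all layers recovers the full effective width once its size passes $N_e^{-1/p}$. A smaller step recovers essentially none of it (Result 2).
- **A repair at initialization.** A vanishing independent perturbation of the shared weights gives full effective width before training (Result 3).
- **Growing input dimension.** In the polynomial high-dimensional regime, sharing costs either zero or one polynomial degree, and we determine which (Result 4).

**Closest prior work.** The MoE limits of Vankadara et al. (2026), Jiang et al. (2026) and Chaintron et al. (2026) describe bounded training horizons, rather than the capacity of shared experts. Optimal rates for ReLU networks with fixed, well-distributed hidden weights are known (Liu et al., 2025). Our neurons are gated, and they arise from only $M+N_e$ independent sources of randomness. We have to prove when training makes them well distributed. Appendix B discusses further work and credits the tools we use.

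## 2 Setting: Architecture and Effective Width

**MoE architecture.** Inputs are uniform on the unit sphere $\mathbb S\subset\mathbb R^D$. Except in Section 5, $D\ge6$ is fixed and $p=D-1$. We use the minimal architecture of Vankadara et al. (2026), with ReLU experts and a sigmoid gate $\sigma$:
$$f(x)=W^4\,\frac1M\sum_{i=1}^M\sigma\big((QW^1x)_i\big)\,W^{3,i}\big(W^{2,i}W^1x\big)_+ .$$
The shapes are $W^1\in\mathbb R^{N\times D}$, $Q\in\mathbb R^{M\times N}$, $W^{2,i}\in\mathbb R^{N_e\times N}$, $W^{3,i}\in\mathbb R^{N\times N_e}$ and $W^4\in\mathbb R^{1\times N}$.

**Scaling regime and parameterizations.** We work in Regime III, $N\asymp N_e\asymp M\asymp n\to\infty$. Initial entries are centered Gaussians.

| | $W^1$ | $Q$ | $W^{2,i}$ | $W^{3,i}$ | $W^4$ |
|---|---|---|---|---|---|
| Variance | $1$ | $1/N$ | $1/N$ | $1/N_e$ | $1/N^2$ |
| SGD learning rate | $\eta N$ | $\eta$ | $\eta M$ | $\eta M$ | $\eta/N$ |

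Under **$\mu$P** all entries are independent. Under **MSSP** one pair $(W^2,W^3)$ is drawn and copied to all experts, which are then trained separately.

**Gated neurons.** Let $q_i$ and $w_{ij}$ be the rows of $QW^1$ and $W^{2,i}W^1$, and put $\beta_{ij}=N_e(W^4W^{3,i})_j$. Then
$$f_\beta(x)=\frac1{MN_e}\sum_{i,j}\beta_{ij}\,\sigma(q_i\cdot x)\,(w_{ij}\cdot x)_+ .\tag{1}$$
For a nonzero readout, the expert output weights can set $\beta$ freely.

**Refitted error.** Fix any $A\ge4$. With $\|\cdot\|$ the $L^2(\mathbb S)$ norm, define
$$\mathcal E(y)=\min_{\|\beta\|_\infty\le n^A}\|y-f_\beta\|.$$
This models training the output weights for polynomial time. That problem is convex and quadratic, so gradient descent competes with every polynomially bounded $\beta$ after polynomially many steps. Its iterates also stay polynomially bounded over that time. Our exponents do not depend on $A$.

**Effective width.** Put $r=(D+2)/2$ and fix $0<s<r$. Write $y_{<\ell}$ for the projection of $y$ onto spherical harmonics of degree below $\ell$. Define
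$$\mathcal H^s=\{y:\ \|y-y_{<\ell}\|\le(1+\ell)^{-s}\text{ for all }\ell\ge0\},\qquad m_{\rm eff}=\Big(\sup_{y\in\mathcal H^s}\mathcal E(y)\Big)^{-p/s}.$$
The worst-case squared error is thus $m_{\rm eff}^{-2s/p}$, a power law in model size of the kind studied by Bahri et al. (2024).

We always have $m_{\rm eff}\le CMN_e$. Indeed, some polynomial of degree below $\ell=\lceil C(MN_e)^{1/p}\rceil$ and norm $\ell^{-s}$ is orthogonal to all the gated neurons, and it lies in $\mathcal H^s$.

**Notation.** We write $a\approx b$ if $a/b$ and $b/a$ are bounded by powers of $\log n$. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Shared Initialization and its Shortcomings

> **Result 1 (Cost of sharing).**
>
> (a) At initialization, w.h.p., $m_{\rm eff}\approx MN_e$ under $\mu$P and $m_{\rm eff}\approx N_e$ under MSSP.
>
> (b) For each integer $0\le k<p$ there are $c,C>0$ such that the following holds for large $n$. Take any weights with $|q_i|\le\log n$ and $|w_{ij}|\le n$. Suppose that, for every $j$, the vectors $w_{1j},\dots,w_{Mj}$ lie within angle $cN_e^{-1/(p-k)}$ of a subspace $\mathcal V_j$ of dimension $k+1$. Then
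> $$m_{\rm eff}\le C\,N_e^{p/(p-k)}\log^{3p}n .$$

By part (a), the squared error scales as $n^{-4s/p}$ under $\mu$P and as $n^{-2s/p}$ under MSSP. The two networks have the same number of parameters.

**Diagnosing the mechanism.** A ReLU neuron has a kink along a hyperplane. A gate changes the size of the kink but not its position, so shared experts have only $N_e$ kinks. Their normals leave gaps of angular radius about $N_e^{-1/p}$. A sufficiently fast oscillation in the direction of a gap is nearly orthogonal to every gated neuron, however many gates there are.

**Consequences for training.** Part (b) makes no assumption on the optimizer.

- For $k=0$, it shows that moving the neurons does not help if the copies move together.
- For $k\ge1$, it applies to SGD on $k$ distinct inputs with a frozen embedding, since all $w_{ij}$ then move within one $k$-dimensional subspace. If $k<p/2$, such training never recovers the full effective width while the stated norm bounds hold, whatever its learning rate and duration.

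## 4 Beyond Initialization: Routing Unties the Experts at a Sharp Threshold

Call a target $y_0$ *admissible* if it is bounded and is not almost everywhere zero on any hemisphere. Starting from the MSSP initialization, we take one SGD step on **all** layers for the loss $\frac12(y_0-f)^2$. The batch consists of at least $n$ independent inputs, or of the whole population. The learning rate $\eta$ may depend on $n$, and is at most an arbitrary constant $\eta_0$.

For $u\in\mathbb S$, let
$$y_u(x)=1+(u\cdot x)_+^{\,s-1/2},$$
where the last term is zero for $u\cdot x\le0$. A fixed multiple of $y_u$ lies in $\mathcal H^s$ (Appendix C).

> **Result 2 (Untying threshold).** For every admissible $y_0$ there are $c,C>0$ such that, w.h.p., the following holds after one step.
>
> (a) If $\eta\ge C(\log n/N_e)^{1/p}$, then $m_{\rm eff}\ge c\,MN_e/\log^2n$.
>
> (b) If $\eta\le N_e^{-1/p}/\log^2n$, then $m_{\rm eff}\approx N_e$. Moreover, for any fixed $u$, w.h.p. $\mathcal E(y_u)\approx N_e^{-s/p}$.

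For $\eta=n^{-\gamma}$ this gives the following picture.

| Initialization and step | Effective width | Squared error |
|---|---|---|
| $\mu$P, no step | $n^2$ | $n^{-4s/p}$ |
| Shared, no step or $\gamma>1/p$ | $n$ | $n^{-2s/p}$ |
| Shared, $0\le\gamma<1/p$ (MSSP is $\gamma=0$) | $n^2$ | $n^{-4s/p}$ |

The jump also occurs on a single fixed task. For $s\ge1/2$ the target $y_u$ is admissible, so it can be used for both the step and the refit.

*The router spreads each neuron in every direction.* Up to small errors, the part of the update of $w_{ij}$ that depends on the expert is proportional to $\eta\,G(q_i,w_j)$, where $w_j$ is the shared initial neuron and
$$G(q,w)=\int y_0(x)\,\sigma(q\cdot x)\,\mathbf 1\{w\cdot x>0\}\,x\,dx.\tag{2}$$
One might expect a simple target to spread the copies along only a few directions, as in Result 1(b). We show that this never happens. If $\partial_qG$ were singular everywhere, $G$ would be constant along a family of lines, and saturation of the sigmoid at both ends of those lines would force $y_0=0$ on a hemisphere.

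*The transition is abrupt.* The copies of one neuron form a cloud of radius about $\eta$. Below the threshold, the clouds leave the original gaps open. Above it, they cover the sphere, and a second-moment argument shows that they do so at nearly the resolution of $MN_e$ independent points.

The same argument gives a repair that needs no training.

> **Result 3 (Perturbed sharing).** Initialize $W^{2,i}=W^2+\nu\widetilde W^{2,i}$, where the $\widetilde W^{2,i}$ are independent copies of $W^2$. If $C(\log n/N_e)^{1/p}\le\nu\le1$, then w.h.p. $m_{\rm eff}\ge c\,MN_e/\log^2n$ at initialization.

Since $W^3$ has bounded operator norm, this perturbation changes the initial expert aggregate by $O(\nu)$ in RMS norm. For $\nu\to0$, the $\Theta(1)$ aggregate that sharing was introduced to create is preserved.

## 5 Shared Initialization in Growing Input Dimension

We now let $D\to\infty$ and study (1) directly. Hidden vectors are uniform on $\sqrt D\,\mathbb S$, the normalized form of the Gaussian initialization. They are either all independent, or *shared*, meaning $w_{ij}=w_j$. We replace the sigmoid and the ReLU by bounded continuous functions $\sigma,\varphi$ whose Hermite coefficients are all nonzero. Generically shifted sigmoids are an example. No bound is placed on $\beta$.

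> **Result 4 (Degrees reached).** Let $M\asymp D^a$ and $N_e\asymp D^b$, where $a,b>0$ and none of $a,b,a+b$ is an integer. Let $y$ be an independent, uniformly random spherical harmonic of fixed degree $k\ge1$ and norm one. Then $\mathbb E\min_\beta\|y-f_\beta\|^2$ tends to $0$ if $k\le k_*$ and to $1$ if $k>k_*$, where
> $$k_*=\lfloor a+b\rfloor\ \text{ for independent experts},\qquad k_*=\lfloor a\rfloor+\lfloor b\rfloor\ \text{ for shared experts}.$$

Here the gates carry substantial capacity of their own. Under sharing, however, the gates and the neurons must each supply a whole number of degrees. For $a=b$, sharing loses a degree exactly when the fractional part of $a$ exceeds $1/2$.

## 6 Discussion and Future Work

The two ingredients of MSSP in Regime III depend on each other. Sharing balances the aggregation, but in fixed dimension it gives up almost all the capacity of the additional experts. Maximal updates recover this capacity in one step. Updates of order $n^{-1/2}$, the size typical of lazy training, do not.

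The threshold $N_e^{-1/p}$ decays slowly when $p$ is large. This suggests that, at realistic sizes, the angle between copies of a neuron is worth monitoring alongside coordinate checks.

**Limitations.** Effective width measures what the current hidden features can represent. We do not analyze joint training of all layers to convergence, where further feature learning could do better. Results 1–3 concern ReLU experts and soft sigmoid routing, and Result 2 needs a growing batch. Top-$K$ routing and Adam remain open. Result 4 concerns initialization only.

# Appendices

## A Roadmap and Standard Tools

Appendix C shows that a gap among the neuron directions forces error. Appendix D shows that covering the directions gives approximation. Appendix E computes the first step, and Appendix F proves Results 1–3. Appendix G proves Result 4.

Constants $c,C$ may depend on $D,s,A,y_0,\eta_0$ and on the bounds for the ratios of $N,N_e,M,n$. Throughout, $n$ is large. The measure $dx$ is the uniform probability measure on $\mathbb S$. Let $P_\ell$ project onto harmonics of degree $\ell$, and put $\|g\|_t^2=\sum_\ell(1+\ell)^{2t}\|P_\ell g\|^2$.

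**(T1) The ReLU transform** (Bach, 2017, Appendix D). The operator $Tg(w)=\int g(x)(w\cdot x)_+dx$ on $L^2(\mathbb S)$ acts on degree $\ell$ by a scalar $\lambda_\ell$. One has $|\lambda_\ell|\le C(1+\ell)^{-r}$ for all $\ell$, and $|\lambda_\ell|\ge c(1+\ell)^{-r}$ for even $\ell$.

**(T2) Multipliers.** Fix an integer $L\ge r$. By the Leibniz rule, interpolation and duality, $\|mg\|_{-r}\le C\|m\|_{C^L}\|g\|_{-r}$. Together with (T1),
$$\|T(mg)\|\le C\|m\|_{C^L}\|g\|_{-r},\qquad \|T(mg)\|_r\le C\|m\|_\infty\|g\|.\tag{3}$$

**(T3) Local maxima.** For a function $v$ on $\mathbb S$, let $v^*(w)$ and $\operatorname{osc}v(w)$ be the suprema of $|v(w')|$ and of $|v(w')-v(w)|$ over $|w'-w|\le\delta$. For $1\le\Lambda\le1/\delta$,
$$\|v^*\|\le C\big(\|v\|+\Lambda^{-r}\|v\|_r\big),\qquad \|\operatorname{osc}v\|\le C\big(\delta\Lambda\|v\|+\Lambda^{-r}\|v\|_r\big).\tag{4}$$

To prove (4), first let $v$ have degree at most $\ell$, with $\ell\ge1$. Sobolev embedding on caps of radius $1/\ell$ gives
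$$v^*(w)^2\le C\ell^p\sum_{j\le D}\ell^{-2j}\int_{|x-w|\le\delta+1/\ell}|\nabla^jv|^2dx .$$
Integrating in $w$ and using $\|\nabla^jv\|\le C\ell^j\|v\|$ gives $\|v^*\|\le C(1+\delta\ell)^{p/2}\|v\|$. The same argument for $\nabla v$ gives $\|\operatorname{osc}v\|\le C\delta\ell\|v\|$ when $\delta\ell\le1$.

Split a general $v$ into degrees at most $\Lambda$ and dyadic blocks above $\Lambda$. Block $j$ contributes at most $C2^{jp/2}(2^j\Lambda)^{-r}\|v\|_r$. These terms are summable because $r>p/2$.

## B Detailed Related Work

**Copied experts.** Sparse upcycling also starts from identical experts (Komatsuzaki et al., 2023). Nakamura et al. (2025) report that this slows later progress and that partial re-initialization helps. Result 3 is in the spirit of such interventions, although it concerns random rather than pretrained weights. The preprint arXiv:2612.45011 studies the relative motion of expert copies by linearization. Approximation results such as those of Wang and E (2025) choose all weights freely.

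**Tools.** One feature-learning step followed by a refit is the protocol of Ba et al. (2022) and Damian et al. (2022). Appendix C uses the Fourier concentration of ridge functions along lines, as do Eldan and Shamir (2016). Appendix D adapts spherical sampling inequalities (Mhaskar et al., 2001) to gated neurons. Appendix E uses Gaussian conditioning (Bolthausen, 2014). The fact that a degenerate gradient map has affine fibers is classical (Hartman and Nirenberg, 1959). The independent half of Result 4 is a gated version of the degree threshold of Ghorbani et al. (2021).

## C Gaps Force Error

We first check that $y_u\in C\mathcal H^s$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $Y_\ell=1+(u\cdot x)_+^{s-1/2}\zeta(\ell\,u\cdot x)$. Integration in the variable $u\cdot x$ gives $\|y_u-Y_\ell\|\le C\ell^{-s}$ and $\|Y_\ell\|_L\le C\ell^{L-s}$. Hence the part of $y_u$ of degree at least $\ell$ has norm at most $C\ell^{-s}$.

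**Lemma C.1.** *Let $n^{-2}\le\delta\le1$, $|q_i|\le\log n$ and $|w_{ij}|\le n$. If every nonzero $w_{ij}$ makes an angle at least $\delta$ with the line $\mathbb Ru$, then $\mathcal E(y_u)\ge c(\delta/\log^3n)^s$.*

*Proof.* Choose a nonzero bump $\chi\ge0$ supported in $[1,2]$ with $|\chi^{(J)}|\le C^{J+1}(J!)^2$ for all $J$. Put
$$\hat\chi(t)=\int\chi(\rho)e^{\mathrm i\rho t}d\rho,\qquad g(x)=\hat\chi(\omega\,u\cdot x).$$
The function $\hat\chi$ is Schwartz, and $u\cdot x$ has density proportional to $(1-t^2)^{(D-3)/2}$. Thus $\|g\|\le C\omega^{-1/2}$.

*Correlation with a neuron.* Polar coordinates give
$$\int g(x)\sigma(q\cdot x)(w\cdot x)_+dx=c_D\int_{\mathbb R^D}e^{\mathrm i\omega u\cdot z}a(z)(w\cdot z)_+dz,\qquad a(z)=\chi(|z|)|z|^{-D}\sigma(q\cdot z/|z|).$$
The last two factors of $a$ extend to bounded holomorphic functions within distance $c/\log n$ of the annulus $1\le|z|\le2$. Cauchy's estimates and the bounds on $\chi$ give $|\partial_v^Ja|\le C(CJ^2\log n)^J$ for every unit vector $v$.

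Take $v$ along the component of $u$ orthogonal to $w$. Then $(w\cdot z)_+$ is constant along $v$, and $u\cdot v\ge\delta/2$. Integrating by parts $J$ times bounds the correlation by
$$C|w|\left(\frac{CJ^2\log n}{\omega\delta}\right)^J .$$
The same argument with $v=u$ bounds $|\int g|$, without the factor $|w|$.

Choose $J=\lceil C_0\log n\rceil$, and choose $\omega\asymp\delta^{-1}\log^3n$ so that the bracket is at most $1/e$. Since $\omega\le n^3$, a large $C_0$ gives, for all $\|\beta\|_\infty\le n^A$,
$$\Big|\int gf_\beta\Big|+\Big|\int g\Big|=o(\omega^{-s-1/2}).$$

*Correlation with the target.* By dominated convergence,
$$\omega^{s+1/2}\int g(x)(u\cdot x)_+^{s-1/2}dx\ \longrightarrow\ c_D'\int_0^\infty\hat\chi(t)\,t^{s-1/2}dt .$$
Inserting $e^{-\varepsilon t}$ and letting $\varepsilon\downarrow0$ shows that the last integral has modulus $\Gamma(s+\frac12)\int\chi(\rho)\rho^{-s-1/2}d\rho>0$. Cauchy–Schwarz now gives $\|y_u-f_\beta\|\ge c\,\omega^{-s}$. ∎

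## D Covering Gives Approximation

Let $\Omega=\bigcup_\alpha B_\alpha\times U_\alpha$ be a finite union, where the $B_\alpha\subset\mathbb R^D$ are open balls and the $U_\alpha$ form an open cover of $\mathbb S$. Different directions may therefore come with different gates. For $g\in L^2(\mathbb S)$, put
$$F_g(q,w)=\int g(x)\,\sigma(q\cdot x)(w\cdot x)_+dx .$$

**Lemma D.1.** $\|g\|_{-r}\le C_\Omega\|F_g\|_{L^2(\Omega)}$.

*Proof.* By (T1), the even part of $g$ satisfies $\|g_{\rm even}\|_{-r}\le C\|Tg\|$. Since $|x|=1$, the odd part is $g_{\rm odd}=\sum_{d=1}^Dx_d\,(x_dg)_{\rm even}$. Thus (T2) gives
$$\|g\|_{-r}\le C\sum_{m\in\{1,x_1,\dots,x_D\}}\|T(mg)\|.\tag{5}$$

Each such $m$ lies in the $C^L$ closure of the functions $\int_{B_\alpha}h(q)\sigma(q\cdot x)\,dq$ with $h\in L^2(B_\alpha)$. To see this, take a continuous functional that annihilates these functions. It annihilates $\sigma(q\cdot x)$ for $q\in B_\alpha$, and hence for all $q$ by analyticity. Evaluating and differentiating at $q=0$ shows that it annihilates $1$ and every $x_d$. The claim follows from Hahn–Banach.

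Approximating $m$ to accuracy $\varepsilon$ and using (3), we get
$$\|T(mg)\|_{L^2(U_\alpha)}\le C_\varepsilon\|F_g\|_{L^2(B_\alpha\times U_\alpha)}+C\varepsilon\|g\|_{-r}.$$
Sum over $\alpha$ and $m$, insert into (5), and absorb the last term by taking $\varepsilon$ small. ∎

We say that the neurons *$(\tau,\delta)$-cover* $\Omega$ if every $(q,w)\in\Omega$ has a pair $(i,j)$ with
$$|q_i-q|\le\tau,\qquad |w_{ij}|\ge\tfrac12,\qquad \big|w_{ij}/|w_{ij}|-w\big|\le\delta .$$

**Lemma D.2.** *There are $\tau,\delta_0,c>0$, depending on $\Omega$, such that a $(\tau,\delta)$-cover with $n^{-2/p}\le\delta\le\delta_0$ implies $m_{\rm eff}\ge c\,\delta^{-p}$.*

The gates only have to be resolved to the constant accuracy $\tau$.

*Proof.* Let $\mathfrak m(g)=\max_{i,j}|F_g(q_i,w_{ij})|$. Take $\tau\le1$ and a ball $B$ containing the $1$-neighborhoods of all $B_\alpha$. For $(q,w)\in\Omega$, compare $F_g(q,w)$ with its value at a covering pair. Sobolev embedding in the variable $q$, applied to $\nabla_qF_g$, gives
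$$|F_g(q,w)|\le2\mathfrak m(g)+\operatorname{osc}F_g(q,\cdot)(w)+C\tau\sum_{|\mathbf k|\le D+1}\int_B\big(\partial_q^{\mathbf k}F_g(q',\cdot)\big)^*(w)\,dq' .$$
Each $\partial_q^{\mathbf k}F_g(q',\cdot)$ has the form $T(mg)$ with $\|m\|_{C^L}\le C$. Take $L^2(\Omega)$ norms and apply Lemma D.1, (3) and (4):
$$\|g\|_{-r}\le C\mathfrak m(g)+C(\tau+\delta\Lambda)\|g\|_{-r}+C\Lambda^{-r}\|g\|.$$
Choosing $\tau$ and $\delta\Lambda$ to be small constants yields
$$\|g\|_{-r}\le C\mathfrak m(g)+C\delta^r\|g\|.$$

Let $y\in\mathcal H^s$ and $\ell=\lceil1/\delta\rceil$. Since $s<r$, a dyadic sum gives $\|y_{<\ell}\|_r\le C\delta^{s-r}$. Therefore, for every $g$,
$$|\langle g,y\rangle|\le\delta^s\|g\|+C\delta^{s-r}\|g\|_{-r}\le C\delta^s\|g\|+R\,\mathfrak m(g),\qquad R=C\delta^{s-r}.$$
Let $\hat y$ be the projection of $y$ onto the combinations of gated neurons whose coefficients have $\ell^1$ norm at most $R$. Put $g=y-\hat y$. Optimality of the projection gives $\langle g,\hat y\rangle=R\,\mathfrak m(g)$. Hence $\|g\|^2=\langle g,y\rangle-R\,\mathfrak m(g)\le C\delta^s\|g\|$.

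In the normalization (1), the coefficients satisfy $|\beta_{ij}|\le MN_eR\le Cn^{2+2r/p}\le n^4$. Thus $\mathcal E(y)\le C\delta^s$. ∎

## E The First Step under MSSP

We write $\tilde O(a)$ for a quantity bounded by $a$ times a power of $\log n$, w.h.p. and uniformly over all indices. With $G$ as in (2), put
$$\iota=N_e/N,\qquad H(q,w)=G(q,w)+G(0,w),\qquad \Sigma=\mathbb E_{w\sim\mathcal N(0,I)}\,G(0,w)G(0,w)^\top .$$
Because $y_0$ is bounded, $G$ and its $q$-derivatives are bounded and Lipschitz in $(q,w/|w|)$.

**Lemma E.1.** *On an extension of the probability space there are independent standard Gaussians $\bar q_i,\gamma_i,\bar w_j,\gamma'_j\in\mathbb R^D$ and $\bar\beta_j\in\mathbb R$ such that, after the step, $q_i$ and $w_{ij}$ are within $\tilde O(n^{-1/2})$ of*
$$\tilde q_i=\bar q_i+\eta\Sigma^{1/2}\gamma_i,\qquad \tilde w_{ij}=\bar w_j+\eta\Sigma^{1/2}\gamma_j'+\eta\,\iota^{-1/2}\bar\beta_jH(\bar q_i,\bar w_j).\tag{6}$$

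*Proof.* In this proof, unmarked variables are initial values and $+$ marks values after the step. Write $E=W^1$ and $V=W^2$. Let $V_j,Q_i\in\mathbb R^N$ be the rows of $V$ and $Q$.

*First forward pass.* Given $E$, the vectors $q_i,w_j$ are i.i.d. Gaussian with covariance $E^\top E/N=I+\tilde O(n^{-1/2})$. Whitening them defines $\bar q_i,\bar w_j$, and changes both the vectors and their directions by $\tilde O(n^{-1/2})$. Similarly, conditioning on $W^4$ gives $\beta_j=\sqrt\iota\,\bar\beta_j+\tilde O(n^{-1/2})$.

Let $e(x)=N_e^{-1}\sum_j\beta_j(w_j\cdot x)_+$. A Gaussian tail bound on a net of $\mathbb S$ gives $\sup|e|=\tilde O(n^{-1/2})$. Hence also $\sup|f|=\tilde O(n^{-1/2})$.

*First backward pass.* Let $\hat{\mathbb E}$ denote the batch average. The negative gradients in $w_{ij}$ and $q_i$ are $g_{ij}/(MN_e)$ and $k_i/M$, where
$$g_{ij}=\beta_j\hat{\mathbb E}\big[(y_0-f)\sigma(q_i\cdot x)\mathbf 1\{w_j\cdot x>0\}x\big],\qquad k_i=\hat{\mathbb E}\big[(y_0-f)\sigma'(q_i\cdot x)e(x)x\big].$$
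We have $k_i=\tilde O(n^{-1/2})$. Hoeffding's inequality gives $g_{ij}=\sqrt\iota\,\bar\beta_jG(\bar q_i,\bar w_j)+\tilde O(n^{-1/2})$. Since $\mathbb E\,\sigma(\bar q_i\cdot x)=\sigma(0)$, it also gives
$$g_j:=\frac1M\sum_ig_{ij}=\xi_j+\tilde O(n^{-1/2}),\qquad \xi_j=\sqrt\iota\,\bar\beta_jG(0,\bar w_j).$$
The $\bar\beta_j$ are centered, so $\sum_jw_j\xi_j^\top=\tilde O(n^{1/2})$.

*Parameter updates.* Row $j$ of $W^{2,i}$ changes by $\eta Eg_{ij}/N_e$, and $Q_i$ changes by $\eta Ek_i/M$. The embedding changes by
$$\Delta E=\frac\eta\iota\sum_jV_jg_j^\top+\frac{\eta N}M\sum_iQ_ik_i^\top .$$
The estimates above give $E^\top\Delta E/N=\tilde O(n^{-1/2})$. Consequently
$$w_{ij}^+=w_j+\Delta E^\top V_j+\frac\eta\iota g_{ij}+\tilde O(n^{-1/2}),\qquad q_i^+=q_i+\Delta E^\top Q_i+\tilde O(n^{-1/2}).\tag{7}$$

*Propagating updates.* Condition on $E$, the $q_i$, the $w_j$, $W^3$, $W^4$ and the batch. The components of the rows of $V$ and $Q$ in the range of $E$ are then fixed, with norms $\tilde O(n^{-1/2})$. The orthogonal components $V^\perp,Q^\perp$ have independent Gaussian rows, with covariance $I/N$ on that orthogonal complement.

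Let $Z_l$ enumerate the rows of $V$ and $Q$. For conditionally fixed coefficients $c_l=\tilde O(n^{-1/2})$, we have $\sum_l\langle Z_{l'},Z_l\rangle c_l=\tilde O(n^{-1/2})$. There are three contributions:

- Each inner product of parallel components is $\tilde O(1/n)$, and there are $O(n)$ of them.
- The orthogonal term with $l=l'$ is $\tilde O(n^{-1/2})$.
- Given the other rows, the remaining sum is Gaussian with standard deviation $\tilde O(n^{-1/2})$.

In the $\Delta E$ terms of (7) we may therefore drop the $k_i$ and replace $g_j$ by $\xi_j$. We may also drop the parallel components, because $(E^\top E)^{-1}\sum_jw_j\xi_j^\top=\tilde O(n^{-1/2})$. What remains is $\eta/\iota$ times the rows of $V^\perp X$ and $Q^\perp X$, where $X=(V^\perp)^\top\Xi$ and $\Xi$ has rows $\xi_j$.

Almost surely the $\xi_j$ lie in the range of $\Sigma$. We work in this range, where $\Sigma$ is invertible; if $\Sigma=0$, then $X=0$ and we are done. Concentration gives
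$$\Xi^\top\Xi=N\iota^2\big(\Sigma+\tilde O(n^{-1/2})\big),\qquad X^\top X=N\iota^2\big(\Sigma+\tilde O(n^{-1/2})\big).$$
Let $P$ project onto the columns of $\Xi$. Gaussian conditioning provides a copy $\tilde V$ of $V^\perp$, conditionally independent of $X$ and $Q^\perp$, such that
$$V^\perp X=\Xi(\Xi^\top\Xi)^{-1}X^\top X+\tilde VX-P\tilde VX .$$
Row $j$ of the first term is $\xi_j+\tilde O(n^{-1/2})$. Row $j$ of the last term is $\xi_j^\top(\Xi^\top\Xi)^{-1}\Xi^\top\tilde VX=\tilde O(n^{-1/2})$.

Given $X$, the rows of $\tilde VX$ and $Q^\perp X$ are i.i.d. Gaussian with covariance $X^\top X/N$. Up to $\tilde O(n^{-1/2})$, they equal $\iota\Sigma^{1/2}\gamma'_j$ and $\iota\Sigma^{1/2}\gamma_i$, for standard Gaussians independent of everything conditioned on. Substituting into (7) gives (6). ∎

## F Untying the Experts: Proofs of Results 1–3

### F.1 Auxiliary lemmas

**Lemma F.1 (Spreading has full rank).** *If $y_0$ is admissible, then for every $u\in\mathbb S$ there is a $q$ at which $\partial_qG(q,u)$ is invertible.*

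*Proof.* Put $d\mu=y_0(x)\mathbf 1\{u\cdot x>0\}dx$ and $G(q)=\int\sigma(q\cdot x)x\,d\mu$. This map is real-analytic, and its Jacobian is symmetric. Suppose its maximal rank is less than $D$. Take any $q_0$ in the nonempty open set where that rank is attained.

By the constant rank theorem, $G$ maps a neighborhood of $q_0$ onto a submanifold, with connected fibers of positive dimension. The tangent space of a fiber at $q$ is $\ker\partial G(q)=(\operatorname{im}\partial G(q))^\perp$. This is the normal space of the image at $G(q)$, so it is constant along the fiber. The fiber through $q_0$ thus contains a segment in some direction $v$. By analyticity, $G(q_0+tv)=G(q_0)$ for all real $t$.

The measure $\mu$ gives no mass to $v^\perp$. Letting $t\to\pm\infty$ therefore gives
$$G(q_0)=\int_{v\cdot x>0}x\,d\mu=\int_{v\cdot x<0}x\,d\mu .$$
Averaging the two expressions shows $G(q_0)=\frac12\int x\,d\mu=G(0)$. So $G$ is constant on an open set, and hence everywhere.

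Now $G(q)-G(0)$ is the gradient of $\int\log\cosh(q\cdot x/2)\,d\mu$, so this function vanishes identically. Sending $q$ to infinity along rays gives $\int|v\cdot x|\,d\mu=0$ for all $v$. By (T1), the density of $\mu$ has zero even part. It is supported in a hemisphere, so it vanishes. This contradicts admissibility. ∎

**Lemma F.2 (Hitting with a crossed sample).** *Let $(a_i)$, $(b_j)$, $(z_{ij})$ be independent i.i.d. families. Let $\mathcal A_{ij}$ be the event that $(a_i,b_j,z_{ij})$ lies in a given set. Suppose*
$$\mathbb P(\mathcal A_{ij})\ge c\delta^p,\qquad \mathbb P(\mathcal A_{ij}\mid a_i)\le C\delta^p,\qquad \mathbb P(\mathcal A_{ij}\mid b_j)\le C(\delta/\eta)^p.\tag{8}$$
*There is $C_1=C_1(c,C)$ such that, if $\delta^p\ge C_1\log^2n/(MN_e)$ and $\eta^p\ge C_1\log n/N_e$, then some $\mathcal A_{ij}$ occurs with probability at least $1-n^{-3}$.*

*Proof.* Let $J=\lceil5\log n\rceil$. Choose $J$ blocks of indices with disjoint rows and disjoint columns, each of size $M'\times N'=\lfloor M/J\rfloor\times\lfloor N_e/J\rfloor$. Let $S$ count the events that occur in one block. Two events are independent unless they share a row or a column, so
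$$\operatorname{Var}S\le\mathbb ES\,\big(1+CN'\delta^p+CM'(\delta/\eta)^p\big).$$
For large $C_1$, Chebyshev's inequality gives
$$\mathbb P(S=0)\le C\Big(\frac1{M'N'\delta^p}+\frac1{M'}+\frac1{N'\eta^p}\Big)\le\frac12 .$$
The blocks are independent, and $2^{-J}\le n^{-3}$. ∎

### F.2 Reduction to cells

Given $\Omega$, attach a constant $0<\kappa\le1/8$ to each patch $B_\alpha\times U_\alpha$. Take $\tau$ from Lemma D.2, decreased if necessary to lie below every $\kappa$. In each patch choose a net with $O(\delta^{-p})$ points, of resolution $\tau/4$ in $q$ and $\delta$ in $w$. The *cell* of a net point $(q_*,w_*)$ is
$$\{|q-q_*|\le\tau/4\}\times\mathcal T,\qquad \mathcal T=\{tw_*+z:\ |t-1|\le\kappa/2,\ z\perp w_*,\ |z|\le\delta\}.$$
The tube $\mathcal T$ has volume $\asymp\delta^p$.

Suppose every cell contains a point within $o(\delta)$ of some $(q_i,w_{ij})$. Then the neurons $(\tau,3\delta)$-cover $\Omega$, and Lemma D.2 gives $m_{\rm eff}\ge c\delta^{-p}$.

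We always have $\delta\to0$ and $\delta\ge n^{-2/p}$. There are thus $O(n^2)$ cells, and a failure probability of $n^{-3}$ per cell suffices. Since $p\ge5$, errors of size $\tilde O(n^{-1/2})$ are $o(\delta)$.

### F.3 Proof of Result 2(a)

*Patches.* For $u\in\mathbb S$, take $q_u$ from Lemma F.1. By continuity there is $\kappa=\kappa(u)\le1/8$ such that, whenever $|q-q_u|\le4\kappa$ and $|w-u|\le4\kappa$, the matrix $\partial_qH(q,w)$ differs from $\partial_qH(q_u,u)$ by at most half the least singular value of the latter. On this ball, $q\mapsto H(q,w)$ is then bi-Lipschitz, uniformly in such $w$.

By compactness, finitely many caps $\{|w-u|<\kappa\}$ cover $\mathbb S$. Pairing them with the balls $\{|q-q_u|<\kappa\}$ defines $\Omega$.

*Events.* Fix a cell in the patch of $u$. In (6), put $a_i=(\bar q_i,\gamma_i)$ and $b_j=(\bar w_j,\gamma_j',\bar\beta_j)$. Let $\mathcal A_{ij}$ be the event that $(\tilde q_i,\tilde w_{ij})$ lies in the cell and
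$$|\eta\Sigma^{1/2}\gamma_i|\le\kappa,\qquad|\eta\Sigma^{1/2}\gamma'_j|\le\kappa/2,\qquad\bar\beta_j\in[\theta,2\theta],\qquad|\bar w_j-u|\le4\kappa .$$
Choose the constant $\theta>0$ so small that, on the last ball, the term $\eta\iota^{-1/2}\bar\beta_jH(\bar q_i,\cdot)$ has supremum and Lipschitz constant at most $\kappa/2$. This is possible uniformly in $\eta\le\eta_0$.

*The first two bounds in (8).* The conditions that do not involve $\bar w_j$ hold with probability at least $c$. Fix the variables other than $\bar w_j$ so that they hold. On the ball $|\bar w_j-u|\le4\kappa$, the map $\bar w_j\mapsto\tilde w_{ij}$ is the identity plus a $\frac12$-Lipschitz displacement of size at most $\kappa$.

The tube lies within $2\kappa$ of $u$. By the contraction principle, each of its points has exactly one preimage in the ball. The map is bi-Lipschitz, so the preimage of the tube has volume $\asymp\delta^p$. The Gaussian density is bounded above and below on the ball, which gives both bounds.

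*The third bound.* Fix $b_j$. On $\mathcal A_{ij}$ we have $|\bar q_i-q_u|\le4\kappa$. On this ball, $\bar q_i\mapsto\tilde w_{ij}$ multiplies distances by a factor between $c\eta$ and $C\eta$. Its image has diameter at most $C\eta$, so it meets the tube in volume at most $C\eta\delta^p$. The preimage has volume at most $C\eta^{1-D}\delta^p=C(\delta/\eta)^p$.

Apply Lemma F.2 with $\delta^p=C_1\log^2n/(MN_e)$, and conclude by Section F.2. ∎

### F.4 Proof of Result 2(b)

By Lemma E.1, w.h.p. all $|q_i|$ and $|w_{ij}|$ are at most $\log n$ after the step. Moreover,
$$|q_i-\bar q_i|+|w_{ij}-\bar w_j|\le C\eta\sqrt{\log n}+\tilde O(n^{-1/2})\le\varepsilon,\qquad\varepsilon:=N_e^{-1/p}/\log n .$$

*Lower bound on the error.* Fix $u$. The probability that some $\bar w_j$ lies within distance $2\varepsilon$ of the line $\mathbb Ru$ is at most $CN_e\varepsilon^p\to0$. Outside this event, every $w_{ij}$ makes an angle at least $\varepsilon/\log n$ with that line. Lemma C.1 gives
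$$\mathcal E(y_u)\ge c\big(N_e^{-1/p}/\log^5n\big)^s .$$
Since $y_u\in C\mathcal H^s$, it follows that $m_{\rm eff}\le CN_e\log^{5p}n$.

*Upper bound on the error.* Use the single patch $\{|q|<1\}\times\mathbb S$, with $\kappa=1/8$ and $\delta^p=C_2\log n/N_e$. A given cell misses all pairs $(\bar q_i,\bar w_j)$ with probability at most $e^{-cM}+e^{-cN_e\delta^p}$. This is at most $n^{-3}$ for large $C_2$. Since $\varepsilon=o(\delta)$, Section F.2 gives $m_{\rm eff}\ge cN_e/\log n$. This also gives the matching upper bound on $\mathcal E(y_u)$. ∎

### F.5 Proofs of Results 1 and 3

*Result 1(a).* The MSSP statement is Result 2(b) with $\eta=0$. For $\mu$P, use the single patch of Section F.4. After whitening, which costs $\tilde O(n^{-1/2})$, the vectors $a_i=\bar q_i$ and $z_{ij}=\bar w_{ij}$ are independent standard Gaussians. The events that $(\bar q_i,\bar w_{ij})$ lies in a given cell satisfy (8) with $\eta=1$ and trivial $b_j$. Lemma F.2 and Section F.2 give $m_{\rm eff}\ge cMN_e/\log^2n$. The reverse bound was shown in Section 2.

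*Result 1(b).* Put $\delta=cN_e^{-1/(p-k)}$. The directions within angle $2\delta$ of a $(k+1)$-dimensional subspace have measure at most $C\delta^{p-k}$. For small $c$, the $N_e$ neighborhoods of the $\mathcal V_j$ therefore miss some $u\in\mathbb S$. Every nonzero $w_{ij}$ makes an angle at least $\delta$ with $\mathbb Ru$. Lemma C.1 gives $m_{\rm eff}\le C\delta^{-p}\log^{3p}n$.

*Result 3.* Use the same single patch. After whitening, the neuron vectors are $\bar w_j+\nu z_{ij}$, with independent standard Gaussians $b_j=\bar w_j$ and $z_{ij}$. Their law is $\mathcal N(0,(1+\nu^2)I)$, independently of $a_i=\bar q_i$. This gives the first two bounds in (8). Given $\bar w_j$, hitting a tube requires $z_{ij}$ to lie within $\delta/\nu$ of a fixed affine line, which has probability at most $C(\delta/\nu)^p$. Apply Lemma F.2 with $\eta=\nu$, and conclude by Section F.2. ∎

## G Growing Input Dimension: Proof of Result 4

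Constants in this section do not depend on $D$. Let $d_k\asymp D^k$ be the dimension of the space of degree-$k$ harmonics.

**Degrees above $k_*$.** Let $\mathcal V$ be the span of the gated neurons. For $f\in\mathcal V$ we have $\langle y,f\rangle=\langle y,P_kf\rangle$ and $\|P_kf\|\le\|f\|$. The expected squared norm of the projection of $y$ onto $\mathcal V$ is therefore at most $\dim(P_k\mathcal V)/d_k$.

For independent experts, $\dim P_k\mathcal V\le MN_e=o(D^k)$ when $k>\lfloor a+b\rfloor$.

For shared experts, the degree-$k$ component of neuron $(i,j)$ is invariant under all orthogonal maps that fix $q_i$ and $w_j$. It is thus a homogeneous polynomial in $x$ expressible through $q_i\cdot x$, $w_j\cdot x$ and $|x|^2$. On the sphere, $P_k$ annihilates the terms containing $|x|^2$. Hence the component lies in the span of
$$P_k\big[(q_i\cdot x)^\ell(w_j\cdot x)^{k-\ell}\big],\qquad0\le\ell\le k .$$
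For fixed $\ell$, the first factors span at most $\min(M,D^\ell)$ dimensions, and the second factors at most $\min(N_e,D^{k-\ell})$. Therefore
$$\dim P_k\mathcal V\le\sum_{\ell=0}^k\min(M,D^\ell)\min(N_e,D^{k-\ell}).$$
If $k>\lfloor a\rfloor+\lfloor b\rfloor$, every term has $\ell>a$ or $k-\ell>b$. The sum is then $o(D^k)$.

**Degrees at most $k_*$.** Write $y(x)=\langle Y,x^{\otimes k}\rangle$ with $Y$ symmetric and traceless. For $\ell+\ell'=k$, put $y(u,v)=\langle Y,u^{\otimes\ell}\otimes v^{\otimes\ell'}\rangle$. This is harmonic in each argument. For a symmetric traceless tensor $Y'$ of order $m$ and $u$ uniform on $\mathbb S$,
$$\mathbb E\langle Y',u^{\otimes m}\rangle^2=\frac{m!\,\|Y'\|_F^2}{D(D+2)\cdots(D+2m-2)} .$$
Applying this to $y(x)$ and to each argument of $y(u,v)$ gives $\mathbb E\,y(u,v)^2\le C$ for independent uniform $u,v$.

By the Funk–Hecke formula, the kernels $\sigma(\sqrt D\,u\cdot x)$ and $\varphi(\sqrt D\,v\cdot x)$ act on degree $m$ by scalars $\lambda^\sigma_m$ and $\lambda^\varphi_m$. Both $d_m(\lambda^\sigma_m)^2$ and $d_m(\lambda^\varphi_m)^2$ converge to the corresponding squared normalized Hermite coefficients (Ghorbani et al., 2021). These are nonzero by assumption. Set
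$$\beta_{ij}=\frac{y(q_i/\sqrt D,\ w_{ij}/\sqrt D)}{\lambda^\sigma_\ell\,\lambda^\varphi_{\ell'}} .$$
Every summand of (1) then has mean $y(x,x)=y(x)$.

Two summands can be correlated only if they coincide, share $i$, or, for shared experts, share $j$. Given $q_i$, the conditional mean of a summand is $y(q_i/\sqrt D,x)\,\sigma(q_i\cdot x)/\lambda^\sigma_\ell$. Its second moment, averaged over $x$, is at most $CD^\ell$. Conditioning on the neuron vector gives $CD^{\ell'}$ in the same way, and a single summand has second moment at most $CD^k$. Thus
$$\mathbb E\|y-f_\beta\|^2\le C\left(\frac{D^k}{MN_e}+\frac{D^\ell}M+\mathbf 1_{\rm shared}\,\frac{D^{\ell'}}{N_e}\right).$$
For independent experts, take $\ell=0$. For shared experts, take $\ell\le\lfloor a\rfloor$ and $\ell'\le\lfloor b\rfloor$. In both cases the bound tends to zero when $k\le k_*$. ∎
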